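# The Premium for Bounded Hedges Is Independent of the Number of Dates for One Quoted Asset and Linear in It for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an $n$-step hedging game, the player holds at most $B$ units of each asset, and the adversary chooses any price process whose one-dimensional marginals match quoted option prices. We determine, up to universal constants, the largest premium over the martingale transport price that the bound $B$ can cause. For marginals of variance at most $s^2$ and path-dependent losses that are $L$-Lipschitz in a weighted $\ell^1$ norm, it is $\Theta(Ls\min\{1,L/B\})$ for one asset and $\Theta(Ls\min\{1,nL/B\})$ for two or more. A fixed position limit therefore suffices at every trading frequency for one asset, while for two assets the limit must grow linearly with the frequency.

The positive result follows from a stable form of the Strassen–Kellerer theorem. A real process whose marginals increase in convex order, and whose total conditional drift is $\varepsilon$, lies within $24\sqrt{s\varepsilon}$ of a martingale with exactly the same marginals. This holds in $L^1$ at every date, for any number of dates, and in continuous time. The proof uses a time change controlled by a maximum principle. For two assets, the corresponding continuous-time statement fails for every modulus of continuity.

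## 1 Introduction

In a sequential hedging game, the player forces the adversary onto martingales by taking large positions against any drift. A position limit weakens this threat and raises the value of the game. How large must the limit be, as trading becomes more frequent, for the increase to stay small?

The question goes back to Abernethy, Frongillo and Wibisono [1]. Chen [7] studies it for a variance-constrained adversary and a convex nondecreasing terminal loss with Lipschitz constant $L$. He uses the duality between a bound $B$ on actions and an $L_1$ relaxation of the martingale constraint. In his game the premium vanishes for $B\ge L$ and grows like $e^{\sqrt{cn}}$ for $B<L$. The transport problems in that analysis have point-mass sources and no prescribed target. Path-dependent losses and multi-marginal formulations are left open.

We answer the question for the multi-marginal game, in which option quotes take the place of the variance constraint. Here no finite $B$ removes the premium in all markets. The difficulty is to remove the adversary's drift while preserving every marginal. Doing this one date at a time costs $\sum_m\sqrt{\varepsilon_m}$, where $\varepsilon_m$ is the drift at date $m$. The player collects only $B\sum_m\varepsilon_m$, which leaves a premium of order $n/B$. We show that this accumulation really occurs for two assets, and that it can be avoided entirely for one.

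**Contributions.**

1. **Sharp premium dichotomy** (theorem 6.1, §6). For $n\ge2$, the worst-case premium with $d$ assets is of order
$$Ls\min\{1,L/B\}\quad(d=1),\qquad\qquad Ls\min\{1,nL/B\}\quad(d\ge2).$$
The constants are universal. The marginals are only assumed to be in convex order with bounded variance.

2. **Martingale repair uniformly in the number of dates** (theorems 4.3 and 7.3, §§4 and 7). Removing total drift $\varepsilon$ from one asset, while keeping all its marginals, costs at most $24\sqrt{s\varepsilon}$. The estimate extends to càdlàg quasimartingales with a continuum of prescribed marginals.

3. **A tracking embedding** (theorem 3.4, §3). Given a sequence of stopping times, we construct another that embeds prescribed laws and stays close to the first. Errors measured in local time add linearly, so the square root is taken only once.

4. **A two-asset obstruction** (theorem 5.3, §5). We construct a pair of prices with total drift $O(1/n)$ that stays at a fixed distance from every calibrated martingale. A European claim on the worse of the two assets detects the gap.

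**Organization.** §2 defines the game. §3 constructs the embedding. §4 treats one asset and §5 treats several. §6 determines the premium and §7 draws consequences. §§8–9 discuss earlier work and open problems.

## 2 Calibrated Games with Bounded Actions

### 2.1 Problem setting

**Definition 2.1** (Market and loss). Fix $n,d\ge1$ and $s,L>0$. A *market* is a family of laws $\mu^i_m$ on $\mathbb R$, for $1\le i\le d$ and $0\le m\le n$, such that
$$\mu^i_0\le_{cx}\dots\le_{cx}\mu^i_n,\qquad \operatorname{Var}(\mu^i_n)\le s^2,$$
where $\le_{cx}$ is the convex order. An $\mathbb R^d$-valued process $X$ is *calibrated* if $X^i_m\sim\mu^i_m$ for all $i,m$. A loss $G:(\mathbb R^d)^{n+1}\to\mathbb R$ is *$L$-Lipschitz* if there are weights $w^i_m\ge0$ with
$$|G(x)-G(y)|\le\sum_{i,m}w^i_m|x^i_m-y^i_m|,\qquad \sum_{i,m}w^i_m\le L. \tag{1}$$

Asian, forward-start and basket options satisfy (1) with $L$ independent of $n$. So does any fixed Lipschitz function of finitely many fixings or averages. Martingales are taken in the joint filtration of all $d$ coordinates. Calibrated martingales exist: apply Strassen's theorem [21] to each asset and make the assets independent.

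**Definition 2.2** (Value and premium). A strategy consists of Borel functions $\Delta_m=\Delta_m(X_0,\dots,X_{m-1})\in\mathbb R^d$. For $B>0$ let
$$V_n^B=\inf_{|\Delta^i_m|\le B}\ \sup_{X\text{ calibrated}}\mathbb E\Big[G(X)-\sum_{m=1}^n\Delta_m\cdot(X_m-X_{m-1})\Big].$$
Put $V_n^\infty=\inf_BV_n^B$. The *premium* is $\Phi_n^B=V_n^B-V_n^\infty$.

### 2.2 Duality

With $\mathcal F_m=\sigma(X_0,\dots,X_m)$, define the *martingale defects*
$$\varepsilon^i_m(X)=\mathbb E\big|\mathbb E[X^i_m-X^i_{m-1}\mid\mathcal F_{m-1}]\big|,\qquad \varepsilon^i=\sum_m\varepsilon^i_m,\qquad \varepsilon=\sum_i\varepsilon^i.$$
By Jensen's inequality, computing a defect in a larger filtration gives an upper bound for it. The following duality is known in greater generality [3, 8, 12].

**Proposition 2.3** (Action bounds penalize the defect).
$$V_n^B=\sup_{X\text{ calibrated}}\{\mathbb EG(X)-B\varepsilon(X)\},\qquad V_n^\infty=\sup_{M\text{ calibrated martingale}}\mathbb EG(M).$$
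*Continuous strategies give the same values.*

*Proof.* The calibrated laws form a convex, weakly compact set. For a bounded continuous strategy, the objective is affine in the law, and continuous in it by uniform integrability. It is also affine and sup-norm continuous in the strategy. Sion's theorem [20] therefore exchanges the infimum over continuous strategies with the supremum.

For a fixed law, the infimum is $\mathbb EG(X)-B\varepsilon(X)$. This holds for Borel strategies, and by $L^1$ approximation for continuous ones. The value with Borel strategies lies between the sup–inf and the inf–sup just shown to be equal. The same argument with all bounded strategies gives the second formula. □

### 2.3 Reduction to a lattice

To *round* a number to $h\mathbb Z$ is to replace it at random by one of the two neighboring lattice points, preserving its mean. Lattice points are left fixed.

**Lemma 2.4** (Rounding). *Let $X$ be calibrated, and obtain $X^h$ by rounding all the $X^i_m$ independently to $h\mathbb Z$.*

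(a) *The marginals of $X^h$ form a market with variance bound $s^2+h^2$, and $\varepsilon^i_m(X^h)\le\varepsilon^i_m(X)+2h$.*

(b) *Suppose each $X^h$ is coupled with a martingale $M^h$ having the same marginals. Then $X$ can be coupled with a calibrated martingale $M$ such that, for all $i,m$,*
$$\mathbb E|X^i_m-M^i_m|\le\limsup_{h\to0}\mathbb E|X^{h,i}_m-M^{h,i}_m|.$$

*Proof.* (a) Rounding replaces a convex test function by its piecewise linear interpolant, which is convex. So it preserves the convex order. It adds at most $h^2$ to the variance. Adjoining the past rounding variables to the filtration leaves the drift of $X$ unchanged, and $|X^{h,i}_m-X^i_m|\le h$. This gives the defect bound.

(b) The pairs $(X^h,M^h)$ are bounded in $L^2$ as $h\to0$. Take a weak subsequential limit. The marginals, the martingale property and the $L^1$ distances pass to the limit by uniform integrability. □

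## 3 The Tracking Embedding

### 3.1 Local times and a maximum principle

Let $(W_t)_{t=0,1,\dots}$ be a simple symmetric random walk on $h\mathbb Z$ in a filtration $(\mathcal G_t)$, with $W_0\in L^2$. We freely adjoin to $\mathcal G_0$ uniform variables independent of everything already constructed. For integrable stopping times $\rho,\sigma$ and $a\in h\mathbb Z$, put
$$\Lambda_{\rho,\sigma}(a)=h\,\mathbb E\,\#\{t:\rho\le t<\sigma,\ W_t=a\}.$$
We do not assume $\rho\le\sigma$. The count is zero on $\{\sigma\le\rho\}$. The function $\Lambda_{\rho,\sigma}$ is nonnegative and summable.

For a law $\nu$ write $u_\nu(a)=\int|x-a|\,\nu(dx)$, and write $u_Y$ when $Y\sim\nu$. Let $\nabla^2f(a)=f(a+h)+f(a-h)-2f(a)$. We use three standard facts.

- For a lattice law, $\nabla^2u_\nu(a)=2h\,\nu(\{a\})$.
- For lattice laws of finite variance, $\mu\le_{cx}\nu$ holds exactly when $u_\mu\le u_\nu$ on the lattice. In that case $h\sum_a(u_\nu-u_\mu)(a)=\operatorname{Var}\nu-\operatorname{Var}\mu$.
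- The process $|W_t-a|-h\,\#\{t'<t:W_{t'}=a\}$ is a martingale with bounded increments. Hence
$$u_{W_\sigma}-u_{W_\rho}=\Lambda_{\rho,\sigma}-\Lambda_{\sigma,\rho}. \tag{2}$$

**Lemma 3.1** (Maximum principle). *A nonzero summable function $f\ge0$ on $h\mathbb Z$ has a maximizer at which $\nabla^2f<0$. If $\Lambda_{\rho,\sigma}$ is nonzero, it has a maximizer $a$ with $\mathbb P(\rho<\sigma,\ W_\rho=a)>0$.*

*Proof.* For the first claim, take the leftmost maximizer. For the second, apply (2) to $\rho$ and $\rho\vee\sigma$ to obtain
$$\nabla^2\Lambda_{\rho,\sigma}(a)=2h\big[\mathbb P(\rho<\sigma,W_\sigma=a)-\mathbb P(\rho<\sigma,W_\rho=a)\big].\qquad\square$$

### 3.2 Running the walk on a budget

The next lemma is a discrete version of Root's construction [19, 9], run only up to a given stopping time.

**Lemma 3.2** (Rationing). *Let $\rho\le\kappa\le\infty$ be stopping times with $\rho$ integrable, and let $\beta\ge0$ be summable on $h\mathbb Z$. There is an integrable stopping time $\sigma$ with $\rho\le\sigma\le\kappa$ and $\Lambda_{\rho,\sigma}\le\beta$, such that*
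$$\mathbb P(\sigma<\kappa,\ W_\sigma=a)>0\quad\Longrightarrow\quad\Lambda_{\rho,\sigma}(a)=\beta(a).$$

*Proof.* We decide successively at $t=0,1,\dots$ whether to stop. We never stop before $\rho$, and we always stop at $\kappa$. Let $F_t(a)$ be the event that $\rho\le t<\kappa$, that $W_t=a$, and that no stop occurred before $t$. Starting from $r_0=\beta$, set
$$p_t(a)=\min\Big\{1,\frac{r_t(a)}{h\,\mathbb P(F_t(a))}\Big\},\qquad r_{t+1}(a)=r_t(a)-h\,p_t(a)\,\mathbb P(F_t(a)),$$
with $p_t(a)=1$ if the event is null. On $F_t(a)$, use a fresh uniform variable to continue with probability $p_t(a)$, and stop otherwise.

Then $0\le r_{t+1}\le r_t$ and $\Lambda_{\rho,\sigma}=\beta-\lim_tr_t$. Summing over $a$ shows that $\sigma-\rho$ is integrable. If stopping at $a$ before $\kappa$ has positive probability, then $p_t(a)<1$ for some $t$, and so $r_{t+1}(a)=0$. □

**Lemma 3.3** (Completion). *Let $\rho$ be an integrable stopping time, and let $\nu$ be a lattice law of finite variance with $u_{W_\rho}\le u_\nu$. There is an integrable stopping time $\sigma\ge\rho$ with $W_\sigma\sim\nu$.*

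*Proof.* Apply lemma 3.2 with $\kappa=\infty$ and $\beta=u_\nu-u_{W_\rho}$. The unused budget is $r=u_\nu-u_{W_\sigma}\ge0$. If it is nonzero, it has a maximizer $a$ with $\nabla^2r(a)<0$. Then $\mathbb P(W_\sigma=a)>0$, which forces $r(a)=0$, a contradiction. □

### 3.3 Tracking a sequence of stopping times

Prescribed marginals fix how much local time is spent at each site between consecutive dates. They do not fix which paths spend it. We give priority to the paths that are behind a reference sequence of stopping times.

**Theorem 3.4** (Tracking). *Let $0=\tau_0\le\dots\le\tau_n$ be integrable stopping times. Let $\nu_0\le_{cx}\dots\le_{cx}\nu_n$ be lattice laws of finite variance with $W_0\sim\nu_0$, and put $\beta_m=u_{\nu_m}-u_{\nu_{m-1}}$. Suppose that, for constants $\gamma_m\ge0$,*
$$\Lambda_{\tau_{m-1},\tau_m}(a)\le\beta_m(a)+\gamma_m\qquad\text{for all }a\text{ and }m.$$
*Then there are integrable stopping times $0=\sigma_0\le\dots\le\sigma_n$ with $W_{\sigma_m}\sim\nu_m$ and*
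$$\sup_a\Lambda_{\sigma_m,\tau_m}(a)\le\Gamma_m:=\gamma_1+\dots+\gamma_m .$$

*Proof.* Suppose $\sigma_{m-1}$ has been constructed.

*Catching up.* Apply lemma 3.2 with $\rho=\sigma_{m-1}$, $\kappa=\sigma_{m-1}\vee\tau_m$ and budget $\beta_m$. Call the resulting stopping time $\theta$. On every path,
$$[\sigma_{m-1},\theta)\sqcup[\theta,\tau_m)=[\sigma_{m-1},\tau_m)\subseteq[\sigma_{m-1},\tau_{m-1})\cup[\tau_{m-1},\tau_m).$$
Therefore
$$\Lambda_{\theta,\tau_m}\le\Gamma_{m-1}+\gamma_m+\big(\beta_m-\Lambda_{\sigma_{m-1},\theta}\big). \tag{3}$$
If the left side is nonzero, lemma 3.1 gives a maximizer $a$ with $\mathbb P(\theta<\tau_m,W_\theta=a)>0$. By lemma 3.2 the budget at $a$ is exhausted, so the last term of (3) vanishes there. Hence $\Lambda_{\theta,\tau_m}\le\Gamma_m$ everywhere.

*Spending the remainder.* By (2),
$$u_{W_\theta}=u_{\nu_{m-1}}+\Lambda_{\sigma_{m-1},\theta}\le u_{\nu_m}.$$
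Lemma 3.3 gives $\sigma_m\ge\theta$ with $W_{\sigma_m}\sim\nu_m$. Since $\sigma_m\ge\theta$, we have $\Lambda_{\sigma_m,\tau_m}\le\Lambda_{\theta,\tau_m}\le\Gamma_m$. □

## 4 Martingale Repair for One Asset

Write
$$\lambda_a(x,y)=|y-a|-|x-a|-\operatorname{sgn}(x-a)(y-x).$$
Then $0\le\lambda_a(x,y)\le2|y-x|$, and $\lambda_a(x,y)=2|y-a|$ when $a$ lies strictly between $x$ and $y$.

**Lemma 4.1** (From local time to distance). *Let $U,U'$ be integrable with $\mathbb E[U'\mid U]=U$ and $\operatorname{Var}U\le s^2$. If $u_{U'}-u_U\le\gamma$ on $\mathbb R$, then*
$$\mathbb E|U'-U|\le\gamma+8\sqrt{s\gamma}.$$

*Proof.* Translate so that $\mathbb EU=0$. Put $Z=|U'-U|$, $A=s+|U|$ and
$$Q=\frac12\int\frac{\lambda_a(U,U')}{(s+|a|)^2}\,da.$$
Since $\mathbb E\lambda_a(U,U')=u_{U'}(a)-u_U(a)$, we have $\mathbb EQ\le\gamma/s$. Integrating only between $U$ and $U'$ gives
$$Q\ge\int_0^Z\frac{Z-r}{(A+r)^2}\,dr=\frac ZA-\log\Big(1+\frac ZA\Big).$$
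For $y\ge0$ and $0\le q\le\frac12$, maximizing in $y$ shows that
$$qy-y+\log(1+y)\le-q-\log(1-q)\le q^2.$$

Fix $t>0$ and let $F=\{tA>\frac12\}$. Off $F$, take $q=tA$ and $y=Z/A$ to obtain $Z\le Q/t+tA^2$. On $F$ we have $|U|\le2tA^2$. Also, $\mathbb E[\,|U'|-|U|\mid U]$ is nonnegative with mean at most $\gamma$. Thus
$$\mathbb E[Z;F]\le\mathbb E[\,|U'|-|U|;F]+2\,\mathbb E[\,|U|;F]\le\gamma+4t\,\mathbb E[A^2;F].$$
Since $\mathbb EA^2\le4s^2$, we get $\mathbb EZ\le\gamma+\gamma/(st)+16ts^2$. Optimize over $t$. □

The lattice statement below allows initial information $H$, which is needed in §5.

**Proposition 4.2** (Repair on a lattice). *Let $X_0,\dots,X_n$ take values in $h\mathbb Z$, with laws increasing in convex order and $\operatorname{Var}X_n\le s^2$. Let $H$ take countably many values, and let $\varepsilon$ be the defect of $X$ in the filtration $\sigma(H,X_0,\dots,X_m)$. On an extension of the probability space there is a process $M$, a martingale in the filtration $\sigma(H,M_0,\dots,M_m)$, such that $M_0=X_0$ and*
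$$M_m\sim X_m,\qquad\mathbb E|X_m-M_m|\le24\sqrt{s\varepsilon}\qquad(0\le m\le n).$$

*Proof.* If $\varepsilon=0$, take $M=X$. Otherwise let $b_m$ be the conditional drift at step $m$, and let $\varepsilon_m=\mathbb E|b_m|$.

*Canceling the drift by rare jumps.* Fix a large $R\in h\mathbb N$. At each step $m$, use a fresh uniform variable to raise an alarm with probability $q_m=|b_m|/(R+|b_m|)$. Let $T$ be the first alarm, and set
$$Y_m=X_m\quad(m<T),\qquad Y_m=X_{T-1}-R\operatorname{sgn}b_T\quad(m\ge T).$$
Since $(1-q_m)b_m=q_mR\operatorname{sgn}b_m$, the process $Y$ is a square-integrable lattice martingale, in a filtration that contains $H$ at time zero. Moreover $R\,\mathbb P(T=m)\le\varepsilon_m$. Hence, for $R$ large enough,
$$\mathbb E|X_m-Y_m|\le\varepsilon+2\,\mathbb E\big[\max_k|X_k|;\ T\le n\big]\le2\varepsilon. \tag{4}$$

Put $\beta_m=u_{X_m}-u_{X_{m-1}}$. We have
$$\lambda_a(Y_{m-1},Y_m)\le\lambda_a(X_{m-1},X_m)+2R\,\mathbf 1_{\{T=m\}},\qquad \mathbb E\lambda_a(X_{m-1},X_m)\le\beta_m(a)+\varepsilon_m.$$
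Taking expectations in the first inequality gives
$$u_{Y_m}-u_{Y_{m-1}}\le\beta_m+3\varepsilon_m. \tag{5}$$

*Embedding.* Start a walk at $W_0=Y_0$, with $H$ known at time zero. We construct stopping times $0=\tau_0\le\dots\le\tau_n$ such that $(H,W_{\tau_0},\dots,W_{\tau_n})$ has the law of $(H,Y)$. Given $\tau_{m-1}$, work on each of the countably many values of $(H,W_{\tau_0},\dots,W_{\tau_{m-1}})$. Apply lemma 3.3 to the restarted walk and the corresponding conditional law of $Y_m$. The times are integrable because $h^2\,\mathbb E\tau_n=\mathbb EY_n^2-\mathbb EY_0^2$. From now on we identify $Y_m$ with $W_{\tau_m}$.

*Tracking.* By (2) and (5), theorem 3.4 applies with $\nu_m=\operatorname{Law}(X_m)$ and $\gamma_m=3\varepsilon_m$. Put $M_m=W_{\sigma_m}$. This process has the required marginals, and optional stopping gives the martingale property. Using (2) and (4),
$$\Lambda_{\sigma_m,\tau_m}\le3\varepsilon,\qquad \Lambda_{\tau_m,\sigma_m}=\Lambda_{\sigma_m,\tau_m}+u_{X_m}-u_{Y_m}\le5\varepsilon.$$

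Let $U=W_{\sigma_m\wedge\tau_m}$ and $U'=W_{\sigma_m\vee\tau_m}$. Then $\mathbb E[U'\mid U]=U$, $\operatorname{Var}U\le\operatorname{Var}M_m\le s^2$ and $|U'-U|=|M_m-Y_m|$. The function $u_{U'}-u_U$ is the sum of the two local times above. It is therefore at most $8\varepsilon$ on the lattice, and on $\mathbb R$ by linear interpolation. Lemma 4.1 gives
$$\mathbb E|M_m-Y_m|\le8\varepsilon+8\sqrt{8s\varepsilon}.$$

*Conclusion.* Attach $X$ by sampling from its conditional law given $(H,Y)$. By (4),
$$\mathbb E|X_m-M_m|\le10\varepsilon+23\sqrt{s\varepsilon}.$$
This proves the claim when $\varepsilon\le s/100$. Otherwise use $\mathbb E|X_m-M_m|\le2s\le20\sqrt{s\varepsilon}$, which holds for any two variables with a common law of variance at most $s^2$. □

**Theorem 4.3** (Repair uniformly in the number of dates). *Let $d=1$. Every calibrated process $X$ can be coupled with a calibrated martingale $M$ so that*
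$$\max_{0\le m\le n}\mathbb E|X_m-M_m|\le24\sqrt{s\,\varepsilon(X)}.$$

*Proof.* Apply proposition 4.2 to $X^h$ with $H$ constant. Then let $h\to0$ with $n$ fixed, using lemma 2.4. □

**Remark 4.4** (Comparison with perturbing the marginals). The uniformity in $n$ is special to relaxing the martingale constraint. The marginals of a simple random walk with steps $\pm n^{-1/2}$ admit only one martingale: parity forces every step to have size at least $n^{-1/2}$, and the variances force equality. These marginals converge uniformly to the Brownian ones, which admit non-Brownian martingales [16]. So uniformly close marginals do not give close prices uniformly in $n$.

## 5 Martingale Repair for Several Assets

Separate time changes of two assets need not produce a joint martingale. We first give a repair that keeps the assets on a common clock. We then show that its dependence on $n$ cannot be improved.

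### 5.1 A date-by-date upper bound

The next lemma carries an existing error through one more date without amplifying it. Its proof combines exchanges of mass, as in [22], with the decomposition of a permutation into transpositions of the same total displacement [18].

**Lemma 5.1** (Exchange). *Let $H$ take countably many values, let $Y$ be integrable, and put $U=\mathbb E[Y\mid H]$. Let $U'$ be a function of $H$ with $U'\sim U$. On an extension there is $Y'\sim Y$ with*
$$\mathbb E[Y'\mid H]=U',\qquad\mathbb E|Y'-Y|\le\mathbb E|U'-U|.$$

*Proof.* *Finitely many equal atoms.* Suppose $H$ is uniform on $\{1,\dots,k\}$. Represent $Y$ as $Y_H$, with $(Y_1,\dots,Y_k)$ independent of $H$. Let $u_j=\mathbb EY_j$. The target means $v_j$ are a permutation of the $u_j$.

If $u\ne v$, choose $j$ with $u_j$ largest among the indices satisfying $u_j<v_j$. The interval $(u_j,v_j]$ contains equally many terms of the two lists. It contains $v_j$ but not $u_j$, so for some $l$ it contains $u_l$ but not $v_l$. The choice of $j$ gives $v_l\le u_l$. Hence
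$$v_l\le u_j<u_l\le v_j.$$
On $\{Y_l>Y_j\}$, exchange the values of $Y_l$ and $Y_j$ with probability
$$\frac{u_l-u_j}{\mathbb E(Y_l-Y_j)_+}\le1.$$
This exchanges the two means and preserves the law of $Y_H$. It moves each of the two variables by $u_l-u_j$ in $L^1$, and it reduces $\sum_i|u_i-v_i|$ by $2(u_l-u_j)$. There are finitely many permutations, so repeating the step reaches $u=v$. The total $L^1$ cost is at most the initial value of $\sum_i|u_i-v_i|$.

*General case.* Regard each value of $H$ as a directed edge from $U$ to $U'$, weighted by its probability. Since $U\sim U'$, inflow equals outflow at every vertex. Enumerate the finite directed cycles, and successively subtract the largest possible multiple of each.

The remainder is balanced, has finite mass, and supports no cycle. It must vanish. Otherwise, after normalization, it would describe the transitions of a stationary Markov chain on a countable set, and such a chain is recurrent.

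The weights are thus a countable sum of cycles. Split the atoms of $H$ accordingly by independent randomization, and apply the first case conditionally on each cycle. □

**Theorem 5.2** (Repair on a common clock). *For every $d$, every calibrated process $X$ can be coupled with a calibrated martingale $M$ so that*
$$\mathbb E|X^i_m-M^i_m|\le24\sum_{k\le m}\sqrt{s\,\varepsilon^i_k(X)}\le24\sqrt{n\,s\,\varepsilon^i(X)}.$$

*Proof.* By lemma 2.4 we may assume that $X$ is lattice-valued. Put $M_0=X_0$. Inductively, $M_m$ will be a function of $X_0,\dots,X_m$ and of uniform variables independent of $X$.

At step $m$, let $H=(X_k,M_k)_{k<m}$. The drift of $X$ given $H$ equals its drift given $\mathcal F_{m-1}$. For each $i$, apply proposition 4.2 to the one-step process $(X^i_{m-1},X^i_m)$. It gives $Y^i\sim\mu^i_m$ with
$$\mathbb E[Y^i\mid H]=X^i_{m-1},\qquad\mathbb E|Y^i-X^i_m|\le24\sqrt{s\,\varepsilon^i_m}.$$
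Lemma 5.1 with $U'=M^i_{m-1}$ then gives $M^i_m\sim\mu^i_m$ with
$$\mathbb E[M^i_m\mid H]=M^i_{m-1},\qquad\mathbb E|M^i_m-Y^i|\le\mathbb E|M^i_{m-1}-X^i_{m-1}|.$$

Realize these laws with fresh uniform variables: sample $Y^i$ given $(H,X^i_m)$, and then $M^i_m$ given $(H,Y^i)$. This maintains the inductive hypothesis. Since $H$ contains the past of every coordinate of $M$, the process $M$ is a joint martingale. Summing the errors gives the first inequality, and Cauchy–Schwarz gives the second. □

### 5.2 A matching obstruction

The construction uses two mechanisms. In each round, an unchanged quote forces two nearby martingale prices to separate by one tick with constant probability. A process with very little drift avoids this separation. In addition, the prices are placed from time to time on coarser lattices. This makes any existing separation either vanish or become large, so the first mechanism keeps acting.

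**Theorem 5.3** (Two-asset obstruction). *Let $K=2^J\ge8$, let $N\ge100K$ be an integer, and put $n=4K+1$. There is a finitely supported two-asset market with deterministic initial prices and $s=N$ such that:*

(a) *some calibrated process $X$ has $\varepsilon(X)\le K/(2N)$ and $\mathbb E|X^2_n-X^1_n|=\frac12$;*

(b) *every calibrated martingale $M$ has $\mathbb E|M^2_n-M^1_n|\ge K/8$.*

*Proof.* *Construction.* For $1\le k<K$, let $2^{v(k)}$ be the largest power of two dividing $k$. Put $v(0)=J$. Define even integers
$$\zeta_v=2^{v+1}\big(1+\min\{v,J-v\}\big)^2\quad(0\le v\le J),\qquad z_k=\zeta_{v(k)}.$$
At most $2^{J-v}$ indices $k$ have $v(k)=v$. Hence
$$\sum_{v=0}^J\frac{2^{v+1}}{\zeta_v}\le\frac{\pi^2}3<4,\qquad \sum_{k<K}z_k^2\le4K^2\sum_{r\ge0}\frac{(1+r)^4}{2^r}=1200K^2. \tag{6}$$

Let $I$ be uniform on $\{0,1\}$ and let $\chi_0$ be uniform on $\{-N,\dots,N\}$. These variables and all random choices below are independent, and all signs are fair. In round $k=0,\dots,K-1$:

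1. Obtain $\xi_{4k+1}$ by rounding $\chi_k$ to $z_k\mathbb Z$.
2. Obtain $\xi_{4k+2}$ by adding to it a uniform element of $\{\pm\frac12,\pm\frac32,\dots,\pm\frac{z_k-1}2\}$.
3. Put $\xi_{4k+3}=\xi_{4k+2}\pm\frac12$.
4. Put $\chi_{k+1}=\xi_{4k+3}\pm1$. Set $\xi_{4k+4}=\chi_{k+1}$ if $\xi_{4k+3}+I$ is odd, and $\xi_{4k+4}=\xi_{4k+3}$ otherwise.

Finally put $\xi_n=\chi_K$, and define
$$Y_0=(0,\tfrac12),\qquad Y_m=(\xi_m,\ \xi_m+I)\quad(m\ge1).$$
The sign in step 4 is used either immediately or one date later, and the past determines which. So $Y$ is a martingale in its own filtration. Note that $Y^2_{4k+4}$ is always even, and that $I$ is independent of $\xi_{4k+3}$.

Let $\mu^i_m=\operatorname{Law}(Y^i_m)$, with one exception in each round:
$$\mu^1_{4k+4}:=\mu^1_{4k+3}.$$
Repeating a marginal preserves the convex order. Round $k$ adds at most $z_k^2/4+z_k^2/12+5/4\le z_k^2$ to the variance. By (6), both terminal variances are at most $N(N+1)/3+1200K^2+1/4\le N^2$.

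*Proof of (a).* For a law $p$ on $\mathbb Z$ or on $\mathbb Z+\frac12$, write $D(p)=\sum_a|p(a+1)-p(a)|$. The law of $\chi_0$ has $D\le1/N$. Convolution does not increase $D$.

Steps 1 and 2 together do not increase $D$ either. To see this, let $\chi_k\sim p$, put $z=z_k$, and let $f(a)=z^{-1}(1-|a|/z)_+$, which is a probability on $\mathbb Z$. The law of $\xi_{4k+2}$ takes the constant value $(p*f)(zj)$ on the $z$ half-integers nearest to $zj$. Its variation is therefore at most $D(p*f)\le D(p)$.

It follows that $p_k=\operatorname{Law}(\xi_{4k+3})$ satisfies $D(p_k)\le1/N$ for every $k$. Given $\xi_{4k+3}$, the next increment of $\xi$ is $0$ with probability $\frac12$, and each of $\pm1$ with probability $\frac14$. The distribution functions of $\xi_{4k+4}$ and $\xi_{4k+3}$ thus differ at an integer $a$ by $(p_k(a+1)-p_k(a))/4$. Their Wasserstein-1 distance is at most $1/(4N)$.

Using $\xi_{4k+4}$ and a fresh uniform variable, choose $X^1_{4k+4}\sim p_k$ with
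$$\mathbb E|X^1_{4k+4}-\xi_{4k+4}|\le\frac1{4N}.$$
Let all other entries of $X$ equal those of $Y$. Then $X$ is calibrated and $X^2_n-X^1_n=I$. In the filtration generated by $Y$ and the uniform variables used so far, $Y$ is a martingale and $X$ is adapted. Hence
$$\varepsilon(X)\le2\sum_m\mathbb E|X^1_m-Y^1_m|\le\frac K{2N}.$$

*Proof of (b): each round separates nearby prices.* Put $Z=M^2-M^1$ and $\phi(x)=\operatorname{dist}(x,[0,1])$. Since $\phi$ is convex, $\phi(Z)$ is a submartingale. Define
$$e_k=\mathbb E\phi(Z_{4k+1})\quad(0\le k\le K),\qquad A_k=\{\phi(Z_{4k+1})>0\}.$$
For $k<K$, the marginals force $Z_{4k+1}\in z_k\mathbb Z+\{0,1\}$. So
$$Z_{4k+1}\in\{0,1\}\ \text{ on }A_k^c,\qquad\phi(Z_{4k+1})\ge z_k-1\ge z_k/2\ \text{ on }A_k. \tag{7}$$

The increment $M^1_{4k+3}-M^1_{4k+2}$ lies in $\mathbb Z+\frac12$ and has second moment $\frac14$. It therefore equals $\pm\frac12$, with a fair sign given the joint past. Next, $M^1_{4k+4}=M^1_{4k+3}$, because their variances agree. Finally, $M^2_{4k+4}$ is even. Thus $Z_{4k+4}$ is an integer whose parity is fair given the history at date $4k+1$.

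On $A_k^c$, the centered increment $Z_{4k+4}-Z_{4k+1}$ consequently has conditional mean absolute value at least $\frac12$. Its positive and negative parts each have conditional mean at least $\frac14$. The variable $\phi(Z_{4k+4})$ dominates the negative part when $Z_{4k+1}=0$, and the positive part when $Z_{4k+1}=1$. The submartingale property now gives
$$e_{k+1}-e_k\ge\tfrac14\,\mathbb P(A_k^c). \tag{8}$$

*Proof of (b): coarse lattices limit the number of separated rounds.* For $j<k<K$, the submartingale property on $A_j$ and (7) give
$$e_k-e_j\ge\mathbb E[\phi(Z_{4k+1});A_j^c]\ge\frac{z_k}2\,\mathbb P(A_k\setminus A_j). \tag{9}$$
By (7) we also have $\mathbb P(A_0)\le2e_K/\zeta_J$.

For $k\ge1$ put $k^-=k-2^{v(k)}$. Iterating this map gives a chain from $k$ to $0$. The event $A_k$ is contained in the union of $A_0$ and the events $A_l\setminus A_{l^-}$, where $l$ ranges over the nonzero members of the chain.

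A given $l\ge1$ belongs to the chain of $k$ exactly when $l\le k<l+2^{v(l)}$. For fixed $v$, the intervals $(l^-,l]$ with $v(l)=v$ are disjoint, so the corresponding increments of $e$ sum to at most $e_K$. By (9) and (6),
$$\sum_{k<K}\mathbb P(A_k)\le2^J\,\mathbb P(A_0)+\sum_{l=1}^{K-1}\frac{2^{v(l)+1}}{z_l}\,(e_l-e_{l^-})\le e_K\sum_{v=0}^J\frac{2^{v+1}}{\zeta_v}\le4e_K.$$
Summing (8) yields $4e_K\ge K-4e_K$. Hence $\mathbb E|Z_n|\ge e_K\ge K/8$. □

**Remark 5.4** (Why the clock must change). In theorem 4.3, $M$ may run ahead of $X$ and reveal part of its future. Suppose instead that a repair uniform in $n$ could always be built from the current information and independent noise, as a martingale in the ambient filtration. Applying it to each asset separately would contradict theorem 5.3. So no argument that preserves the ambient filtration in this way can prove theorem 4.3.

## 6 Premium Characterization

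**Theorem 6.1** (Sharp premium dichotomy). *Let $n\ge2$, $d\ge1$ and $B,L,s>0$. Put $\bar n=1$ if $d=1$, and $\bar n=n$ if $d\ge2$. Then*
$$\frac{Ls}{20000}\min\Big\{1,\frac{\bar nL}B\Big\}\ \le\ \sup_{\mu,\,G}\Phi_n^B\ \le\ 144\,Ls\min\Big\{1,\frac{\bar nL}B\Big\},$$
*where the supremum is over the markets and losses of definition 2.1. The lower bound holds already for finitely supported markets with deterministic initial prices.*

*Proof.* *Upper bound.* Let $X$ be calibrated. Take $M$ from theorem 4.3 if $d=1$, and from theorem 5.2 otherwise. Put $L_i=\sum_mw^i_m$. Since $\mathbb EG(M)\le V_n^\infty$,
$$\mathbb EG(X)-B\varepsilon(X)-V_n^\infty\le\sum_i\Big(24L_i\sqrt{\bar ns\,\varepsilon^i}-B\varepsilon^i\Big)\le\frac{144\,\bar ns}B\sum_iL_i^2\le\frac{144\,\bar nsL^2}B.$$
The left side is also at most $2Ls$, because $\mathbb E|X^i_m-M^i_m|\le2s$. Now apply proposition 2.3.

*Normalization.* Multiply prices by $s$, replace $G$ by $Ls\,G(\cdot/s)$, and replace $B$ by $LB$. This multiplies the premium by $Ls$, so we may assume $L=s=1$. We may also add dates by repeating the last marginals, and add assets with constant prices.

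*Lower bound for one asset.* We use an example of Wiesel [22]. Let $\mu_1=\mu_2$ be uniform on $\{1/N,2/N,\dots,1\}$, and let $\mu_0$ be the point mass at its mean. Take $G(x)=|x_2-x_1|/2$. Every calibrated martingale has $M_2=M_1$, so $V_n^\infty=0$.

Let $X_2=X_1\pm1/N$ with a fair sign, canceling any move that leaves the support. This process is calibrated, with $\varepsilon(X)=1/N^2$ and $\mathbb EG(X)=(N-1)/(2N^2)$. With $N=\lceil4B\rceil+2$,
$$\Phi_n^B\ge\frac{N-1-2B}{2N^2}\ge\frac1{4N}\ge\frac1{28}\min\{1,1/B\}.$$
This also proves the claim for $d\ge2$ and $n\le32$.

*Lower bound for two assets.* Let $n\ge33$, and let $K$ be the largest power of two with $4K+1\le n$. Then $K\ge8$ and $K\ge n/8$. Apply theorem 5.3 with $N=\max\{100K,\lceil32B\rceil\}$, and take
$$G(x)=-\tfrac12|x^2_n-x^1_n|.$$
This loss differs from $\min\{x^1_n,x^2_n\}$ by a linear claim whose price is fixed by the market. By proposition 2.3,
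$$\Phi_n^B\ge-\frac14-\frac{BK}{2N}+\frac K{16}\ge\frac K{64}.$$
Divide all prices by $N$, so that $s=1$. The premium is then at least $K/(64N)$. This equals $1/6400$ if $N=100K$. Otherwise $N\le33B$, and it is at least $n/(16896B)$. □

In particular, fix $0<\alpha<1/20000$. The smallest position limit that keeps the premium at most $\alpha Ls$ in every market has order $L/\alpha$ for one asset, and order $nL/\alpha$ for two or more.

## 7 Consequences

### 7.1 Pathwise hedges and relaxed transport

**Corollary 7.1** (Bounded superhedges). *Let $d=1$ and $\eta>0$. There are continuous option payoffs $\psi_m$ of linear growth and a strategy with $|\Delta_m|\le B$ such that, on every path,*
$$\sum_m\psi_m(x_m)+\sum_m\Delta_m(x_m-x_{m-1})\ge G(x),$$
*and the cost $\sum_m\int\psi_m\,d\mu_m$ is at most $V_n^\infty+144L^2s/B+\eta$.*

*Proof.* By proposition 2.3, choose a continuous strategy that is optimal up to $\eta/2$. The residual loss $F=G-\sum_m\Delta_m(x_m-x_{m-1})$ is continuous with linear growth. For such $F$, multi-marginal Kantorovich duality [3, Proposition 2.1] states that the supremum of $\mathbb EF$ over calibrated laws equals the infimum of $\sum_m\int\psi_m\,d\mu_m$ over payoffs of the stated kind with $\sum_m\psi_m(x_m)\ge F(x)$. Apply theorem 6.1. □

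**Corollary 7.2** (Relaxation error). *Let $P_\delta$ be the supremum of $\mathbb EG(X)$ over calibrated processes with $\varepsilon(X)\le\delta$. Then*
$$0\le P_\delta-P_0\le24L\sqrt{\bar ns\delta}.$$

*Proof.* Combine (1) with theorems 4.3 and 5.2. □

### 7.2 Continuous time

The *mean variation* of a càdlàg process on $[0,1]$, in its natural filtration, is
$$\varepsilon(X)=\sup_{0=t_0<\dots<t_k=1}\ \sum_{i,j}\mathbb E\big|\mathbb E[X^i_{t_j}-X^i_{t_{j-1}}\mid\mathcal F_{t_{j-1}}]\big|.$$
It is the supremum of the expected gains of simple strategies that hold at most one unit of each asset. Kellerer [15] showed that real marginals increasing in convex order are the marginals of some martingale. The next theorem finds such a martingale near any given process of small mean variation.

**Theorem 7.3** (Continuous-time dichotomy).

(a) *Let $X$ be a real càdlàg process whose marginals increase in convex order, with $\operatorname{Var}X_1\le s^2$. It can be coupled with a càdlàg martingale $M$ such that $M_t\sim X_t$ for every $t$ and*
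$$\sup_{t\in[0,1]}\mathbb E|X_t-M_t|\le24\sqrt{s\,\varepsilon(X)}.$$

(b) *For every $\delta>0$ there is a càdlàg process $X$ in $\mathbb R^2$ with $\varepsilon(X)\le\delta$ and the following properties. Each coordinate has marginals increasing in convex order and variance at most $1$. Every martingale $M$ with $M^i_t\sim X^i_t$ for all $i,t$ satisfies, under every coupling,*
$$\mathbb E|X^1_1-M^1_1|+\mathbb E|X^2_1-M^2_1|\ge\frac1{1600}.$$

*Proof.* (a) Apply theorem 4.3 on each dyadic grid. The sampled process has defect at most $\varepsilon(X)$. By $L^2$ boundedness and a diagonal argument, the couplings converge along a subsequence in all finite-dimensional distributions at dyadic times. The limit couples $X$ with a martingale indexed by the dyadic rationals, which has the required marginals and distance bound.

For $t<1$, replace this martingale by its right limits. The result is a càdlàg martingale. Since $X$ is right-continuous, the marginals agree at every $t$. Fatou's lemma preserves the bound.

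(b) Take $N=100K$ in theorem 5.3, divide prices by $N$, and interpolate piecewise constantly on the grid $m/n$. The mean variation is at most $K/(2N^2)$, which tends to zero as $K\to\infty$. By the triangle inequality, the displayed distance is at least $(K/8-1/2)/N\ge1/1600$. □

## 8 Related Work

**Hedging games and position limits.** The bounded-capital question comes from [1], and studying the premium as a function of $n$ follows Chen [7]. Martingale transport duality is due to Beiglböck, Henry-Labordère and Penkner [3]. Fahim and Huang [12] and Cheridito, Kupper and Tangpi [8] prove dualities under trading constraints. Markets with separate quotes for each asset are studied in [11]. In the same markets, Bayraktar, Deng, Huang and Norgilas [2] treat quadratic price impact. Their rate of convergence to the frictionless price assumes that a bounded frictionless superhedge exists.

**Approximate martingales.** The closest earlier estimates concern one period. On the line, Beiglböck, Lim and Obłój [5] obtain regular dual optimizers for smooth costs and compact supports. Guo and Obłój [14] prove convergence of the relaxed problem for any fixed number of dates. They use [5] to obtain a rate for one period and one asset.

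Wiesel [22] shows that a one-period coupling on the line with defect $\varepsilon$ lies within $C_\delta\varepsilon+\delta$ of a martingale coupling with the same marginals, for every $\delta>0$. Mattesini and Wiesel [17] use the penalized value of proposition 2.3. They prove a one-period repair estimate in $\mathbb R^d$, under a density condition on a reference coupling. Zhou, Blanchet and Glynn [23] treat several periods with relaxed marginals, with estimates that depend on the number of dates.

Continuity in the marginals is a related question. For one period it holds on the line [4, 22] and fails in higher dimension [6]. To our knowledge, neither a repair estimate uniform in the number of dates nor the sharp dependence on that number for several assets was previously known.

**Skorokhod embedding.** Lemmas 3.2 and 3.3 adapt Root's embedding [19]. See [9] for random walks and [10] for several marginals. Guo [13, Lemma 4.2] passes from call prices to Wasserstein distance with a square-root loss for compactly supported laws. Lemma 4.1 is a related estimate for a given martingale pair. The new step in §3 is to spend the budget first on paths that lag a reference embedding, and to bound the remaining lag at a site where the budget is exhausted.

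## 9 Discussion and Open Problems

**Summary of proved results.** With all marginals quoted, the worst-case cost of a position limit does not depend on the number of dates for one asset. For two or more assets it grows linearly in that number, until it reaches order $Ls$. The same division determines whether a continuous-time process of small mean variation must be close to a calibrated martingale.

**Scope.** The premium is measured against the martingale transport price, with no conditional variance cap on the adversary. The hedge of corollary 7.1 works on every path, and hence also against the adversaries of [1, 7]. We do not compare its cost with the possibly lower price obtained by imposing both the quotes and the cap.

**Remaining open problems.**

1. **Uniform-norm losses.** Theorem 4.3 bounds $\max_m\mathbb E|X_m-M_m|$. It does not bound $\mathbb E\max_m|X_m-M_m|$, so lookback losses are not covered uniformly in $n$. Does a uniform bound hold for them?
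2. **Quotes together with a variance cap.** Under what conditions can the repaired martingale keep a conditional variance bound satisfied by $X$?
3. **Regular multi-asset markets.** Theorem 5.3 uses lattice marginals at many scales. Which regularity assumptions on the quotes restore a premium of order $1/B$ for several assets?

## References

[1] J. Abernethy, R. Frongillo, and A. Wibisono. Minimax option pricing meets Black–Scholes in the limit. In *Proceedings of STOC*, 2012.

[2] E. Bayraktar, S. Deng, D. Huang, and D. Norgilas. Price-impact martingale optimal transport. arXiv:2611.17247, 2026.

[3] M. Beiglböck, P. Henry-Labordère, and F. Penkner. Model-independent bounds for option prices: a mass transport approach. *Finance and Stochastics*, 17, 2013.

[4] M. Beiglböck, B. Jourdain, W. Margheriti, and G. Pammer. Approximation of martingale couplings on the line in the adapted weak topology. *Probability Theory and Related Fields*, 183, 2022.

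[5] M. Beiglböck, T. Lim, and J. Obłój. Dual attainment for the martingale transport problem. *Bernoulli*, 25, 2019.

[6] M. Brückerhoff and N. Juillet. Instability of martingale optimal transport in dimension $d\ge2$. *Electronic Communications in Probability*, 27, 2022.

[7] E. Chen. Constraint relaxation in optimal transport dualizes to action-space bounds in sequential games. Preprint.

[8] P. Cheridito, M. Kupper, and L. Tangpi. Duality formulas for robust pricing and hedging in discrete time. *SIAM Journal on Financial Mathematics*, 8, 2017.

[9] A. M. G. Cox and S. M. Kinsley. Discretisation and duality of optimal Skorokhod embedding problems. *Stochastic Processes and their Applications*, 129, 2019.

[10] A. M. G. Cox, J. Obłój, and N. Touzi. The Root solution to the multi-marginal embedding problem: an optimal stopping and time-reversal approach. *Probability Theory and Related Fields*, 173, 2019.

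[11] S. Eckstein, G. Guo, T. Lim, and J. Obłój. Robust pricing and hedging of options on multiple assets and its numerics. *SIAM Journal on Financial Mathematics*, 12, 2021.

[12] A. Fahim and Y.-J. Huang. Model-independent superhedging under portfolio constraints. *Finance and Stochastics*, 20, 2016.

[13] G. Guo. A stability result on optimal Skorokhod embedding. arXiv:1701.08204, 2017.

[14] G. Guo and J. Obłój. Computational methods for martingale optimal transport problems. *Annals of Applied Probability*, 29, 2019.

[15] H. G. Kellerer. Markov-Komposition und eine Anwendung auf Martingale. *Mathematische Annalen*, 198, 1972.

[16] D. B. Madan and M. Yor. Making Markov martingales meet marginals: with explicit constructions. *Bernoulli*, 8, 2002.

[17] F. Mattesini and J. Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429, 2026.

[18] T. K. Petersen and B. E. Tenner. The depth of a permutation. *Journal of Combinatorics*, 6, 2015.

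[19] D. H. Root. The existence of certain stopping times on Brownian motion. *Annals of Mathematical Statistics*, 40, 1969.

[20] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

[21] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

[22] J. Wiesel. Continuity of the martingale optimal transport problem on the real line. *Annals of Applied Probability*, 33, 2023. arXiv:1905.04574.

[23] Z. Zhou, J. Blanchet, and P. W. Glynn. Distributionally robust martingale optimal transport. arXiv:2106.07191, 2021.
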